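# A Lossless Extension of Lyapunov-Type LMIs to Multi-Delay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An LMI written for ODEs becomes an operator inequality when the system has delays, and computation requires restricting its variables to a finitely parameterized class. We show that a suitable restriction loses nothing. Consider any finite system of strict linear operator inequalities, with constant coefficients and constant discrete delays, in which the generator enters only through primal or dual Lyapunov terms and each Lyapunov variable has a single domain of retarded type. If the system has a solution in bounded operators, then a finite semidefinite program returns a solution. The degree required depends only on the delays and on bounds for the data, the solution and its margin. It does not depend on the state dimension or on the number of variables and inequalities. For commensurate delays, the solutions are polynomial complete quadratic operators on delay lines cut to equal length. For general delays we add finitely many shifted diagonals, and an example shows that these cannot be omitted. As an application, we obtain necessary and sufficient convex conditions for $H_\infty$ synthesis of bounded, mode-dependent state feedback for Markov jump systems with multiple delays.

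**Index Terms.** Delay systems, LMIs, controller synthesis, converse theorems.

## I. Introduction

The state of the system
$$\dot x(t)=A_0x(t)+\sum_{i=1}^KA_ix(t-\tau_i)$$
consists of the vector $x(t)$ and the contents of $K$ delay lines. If its generator $\mathcal A$ is substituted for the matrix $A$, an LMI such as $A^TP+PA<0$ becomes an inequality in an operator $\mathcal P$.

Peet [1], [2] proposed to solve such inequalities directly, by taking $\mathcal P$ to be a complete quadratic ("$PQRS$") operator with polynomial kernels and certifying positivity by Semidefinite Programming (SDP). In [1] this was done for $H_\infty$ state feedback. The conditions were proved sufficient and found numerically to be nearly exact. Section II of [1] makes a much broader assertion: the method should carry nearly all of the LMI theory of ODEs over to delay systems.

Later work has produced many sufficient conditions in this way, for example [3], [4]. The converse results we know of concern the stability of a single system [5], [6]. They start from a functional whose kernels are known to be regular, such as the one given by the delay Lyapunov matrix [7]. For stochastic systems, [8] gives exact operator criteria and derives the regularity of the kernels for one mode and one delay.

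The main strength of LMIs, however, is that they can be combined. Robust, multi-objective and jump-system problems involve several inequalities which share variables [9], [10]. Here there is no formula for a solution, and all we know is that it is a bounded operator. Direct approximation then fails. Polynomial operators are not dense in norm, the Lyapunov term is not continuous in norm, and finite-rank projection destroys coercivity.

In this paper we prove a converse for the whole class at once (Theorem 9). Every strictly solvable inequality of the type defined in Section II is solved by a finite SDP, whose degree is independent of the dimension and of the number of inequalities. It is even enough to verify the operator inequality, with the same bounds, on polynomials of a fixed degree. That test is an ordinary LMI. Thus one obtains either a solution for the delay system or a finite proof that no solution with the prescribed bounds exists.

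The proof replaces an arbitrary solution by a regular one. We smooth it at low frequency, sample it with wave packets at high frequency, and remove the error in between by averaging over many choices of the intermediate band. The construction is affine and does not depend on the inequality, so it applies to coupled inequalities simultaneously. It borrows the symbol of an operator with respect to wave packets [11], almost invariant sets [12], convex averaging as used for quasicentral approximate units [13], and spectral factorization [14].

Section III gives the parametrization, and Section IV shows that its positivity test is exact. Sections V and VI contain the construction, and Section VII the main theorem. Section VIII applies it to synthesis for jump and polytopic systems.

Throughout, "lossless" refers to the passage from the operator inequality to the SDP. Any conservatism of the original LMI, such as the use of a common Lyapunov function, remains. The degree bound produced by the proof is very large, and we do not estimate it.

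### A. Notation

Fix delays $0<\tau_1<\dots<\tau_K$ and let $I_i=[-\tau_i,0]$. The *endpoints* are $0,-\tau_1,\dots,-\tau_K$. Let $\Gamma=\sum_i\mathbb Z\tau_i$, and let $\Gamma_d$ consist of the sums with coefficients of modulus at most $d$. A *box* is a subset of $\Gamma$ which is a cube with respect to a fixed $\mathbb Z$-basis. For each $\lambda\in\Gamma$, we have $|\Lambda\cap(\Lambda+\lambda)|/|\Lambda|\to1$ as the box $\Lambda$ grows.

A *delay space* is $Z=\mathbb R^m\times\prod_iL_2(I_i;\mathbb R^{n_i})$ with the standard inner product. For $z=(x,\phi)\in Z$, we call $x$ the *finite part* and each scalar component of $\phi$ a *line*. Lines are set to zero outside their closed intervals, and $\phi'$ is the derivative within them. If $\phi\in H^1$, then $\bar z$ denotes $z$ with the two end values of every line appended to the finite part.

An operator between delay spaces is *constant* if it acts by one matrix on the finite part and, for each $i$, by one matrix on the lines over $I_i$.

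## II. Lyapunov-Type LMIs for ODEs and for Multi-Delay Systems

In most LMIs for continuous-time ODEs, the matrix $A$ occurs only in diagonal blocks $A^TP+PA$ or $AY+YA^T$. For the delay system,
$$\mathcal A(x,\phi)=\Big(A_0x+\sum_iA_i\phi_i(-\tau_i),\ \phi'\Big),\qquad \phi_i(0)=x,$$
$$\mathcal A^*(p,\psi)=\Big(A_0^Tp+\sum_i\psi_i(0),\ -\psi'\Big),\qquad \psi_i(-\tau_i)=A_i^Tp .$$
Each of these is a transport operator plus a constant operator acting on the state and its end values. We take this structure as a definition.

A *type* consists of a delay space $Z$, a sign $\sigma=\pm1$ and a domain $X$. The *inlet* of a line over $I_i$ is $0$ if $\sigma=1$ and $-\tau_i$ if $\sigma=-1$. Each line is either *wired* or *free*. The domain $X$ consists of all $(x,\phi)$ with $\phi\in H^1$ such that each wired line equals, at its inlet, the corresponding entry of $Ex$. Here $E$ is a given matrix whose rows for free lines are zero. For $z\in X$, put
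$$\partial z=(0,\sigma\phi'),\qquad q(\mathcal P;z)=2\langle\mathcal Pz,\partial z\rangle .$$

**Definition 1.** A *Lyapunov-type LMI* has bounded self-adjoint unknowns $\mathcal P_1,\dots,\mathcal P_L$, each with a type, and finitely many forms
$$F(\mathcal P;z)=\sum_{a=1}^rq(\mathcal P_{(a)};z_a)+\sum_{t\ge1}\pm\langle M_t\bar z,\mathcal P_{l(t)}M_t\bar z\rangle+\langle\bar z,M_0\bar z\rangle .\tag{1}$$
The ingredients may differ from one form to another:

- $\mathcal P_{(a)}=\sum_lc_{al}\mathcal P_l$ is a combination of unknowns of one type, with $\sum_lc_{al}=1$.
- $z=(z_0,z_1,\dots,z_r)$, where $z_0$ ranges over a delay space and $z_a$ over the domain of $\mathcal P_{(a)}$. We write $\bar z=(z_0,\bar z_1,\dots,\bar z_r)$.
- The $M_t$ are finitely many constant operators.

A *solution with margin* $\epsilon>0$ satisfies $F(\mathcal P;z)\le-\epsilon\|z\|^2$ for every form and every $z$. The *data are bounded by* $\kappa$ if $\|\sum_{t\ge1}M_t^*M_t\|$, $\|M_0\|$, $\|E\|$ and $\sum_l|c_{al}|$ never exceed $\kappa$.

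By polarization, (1) includes all terms $\langle M\bar z,\mathcal P_lM'\bar z\rangle$ with $M,M'$ constant. Matrix variables are unknowns on spaces without lines, and rectangular variables are off-diagonal blocks of self-adjoint ones. The definition therefore covers:

- primal and dual dissipation inequalities with delayed outputs;
- common or affinely parameterized Lyapunov variables;
- jump terms $\sum_k\pi_{rk}\mathcal P_k$;
- upper and lower bounds on the variables, and couplings such as $\left[\begin{smallmatrix}\mathcal P&I\\ I&\mathcal Y\end{smallmatrix}\right]>0$;
- any finite combination of these.

A boundary relation $M\bar z=0$ which is not a wiring must be entered through a multiplier term $-m|M\bar z|^2$, with $m$ an unknown scalar. This applies to neutral systems and to adjoint boundary conditions which depend on an input or on the plant. Section VIII shows that the multiplier is harmless for state feedback. Terms such as $\mathcal A^*\mathcal P\mathcal A$, or $\mathcal P\mathcal A$ in an off-diagonal block, are not covered.

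The *section of order* $N$ imposes the inequalities only on those $z$ whose lines are polynomials of degree at most $N$. Both $\partial$ and constant operators preserve such polynomials. The section is therefore an ordinary LMI in the compressions of the unknowns.

## III. A Parametrization of Operators

We use the self-adjoint operators defined by
$$\begin{aligned}\langle z,\mathcal Pz\rangle={}&x^TPx+2\int x^TQ(s)\phi(s)\,ds+\iint\phi(s)^TR(s,\theta)\phi(\theta)\,ds\,d\theta\\&+\sum_{\lambda\in\Gamma_d}\int\phi(s)^TS_\lambda(s)\phi(s+\lambda)\,ds .\end{aligned}\tag{2}$$
The last sum is the *shift part*. The points of $\Gamma_d$ cut $I_K$ into cells.

We say that $\mathcal P$ has *level* $d$ if, on each cell or product of cells, its kernels are polynomials of degree at most $d$ in each variable. It is *$d$-smooth* if the kernels are $C^2$ there, and if $P$, the kernels and their derivatives up to order two have spectral norm at most $d$.

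For $K=1$ there are no interior knots and no shifts, and (2) is the class of [1]. If $\Gamma=h\mathbb Z$, cutting every line into pieces of length $h$ identifies (2) with the single-delay class of [1], as in delay partitioning [15]. The multi-delay class of [1] has only the term $\lambda=0$, and this is not enough.

**Proposition 2.** Let $K=2$, let $\mathcal A$ be the generator of the scalar equation $\dot x=-x$, and put $\mathcal C_\pm z=\phi_1(-\tau_1)\pm\phi_2(-\tau_2)$. The Lyapunov-type LMI with forms
$$2\langle\mathcal P_\pm z,\mathcal Az\rangle+|\mathcal C_\pm z|^2,\qquad\langle z,(\mathcal P_++\mathcal P_--3I)z\rangle$$
has a solution. It has none, of any level, with $S_\lambda=0$ for all $\lambda\ne0$.

*Proof.* The observability Gramians of $\mathcal C_\pm$ make the first two forms vanish. By the parallelogram law, their sum is $2I$. Adding a small multiple of $\int_0^\infty e^{t\mathcal A^*}e^{t\mathcal A}dt$ to each gives a solution.

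Suppose there is a solution without shifts. Let $a_i^\pm$ be the limit at $-\tau_i$, from the right, of the $i$th diagonal entry of $S_0$ for $\mathcal P_\pm$. Take $x=0$, and let $\phi_1,\phi_2$ be narrow spikes at $-\tau_1,-\tau_2$ of heights $1,\pm1$. As the width tends to zero, the first inequalities give $a_1^\pm+a_2^\pm\ge4$. Narrow pulses in the last inequality give $a_i^++a_i^-\le3$. Hence $8\le6$, a contradiction. ∎

Let $z^{[d]}$ consist of $z$ and the values of the lines of $z_1,\dots,z_r$ at the points of $\Gamma_d$ in their intervals, omitting wired inlet values. These vectors are dense in a delay space.

If the unknowns are $d$-smooth or of level $d$, integration by parts on each cell turns (1) into a form of type (2) in $z^{[2d+1]}$. The part which is linear in $\mathcal P$ has norm at most a constant times the largest $C^1$ norm of the kernels, $P$ included. The constant depends only on $\kappa$, $d$ and the delays.

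## IV. Enforcing Operator Inequalities

Let $\Pi_d$ project each line orthogonally onto the piecewise polynomials of level $d$, and let $\mu$ be the coefficient vector of $\Pi_d\phi$. Put $v(u)=(\phi(u+\gamma))_{\gamma\in\Gamma_d}$. Define $\Xi_d$ as the cone of forms
$$\begin{bmatrix}x\\ \mu\end{bmatrix}^TW_0\begin{bmatrix}x\\ \mu\end{bmatrix}+\int\begin{bmatrix}\mu\\ v(u)\end{bmatrix}^TW(u)\begin{bmatrix}\mu\\ v(u)\end{bmatrix}du .$$
Here $W_0\ge0$, and $W(u)\ge0$ is compactly supported and piecewise polynomial of degree at most $2d$, with knots in $\Gamma_d$.

A matrix polynomial of degree at most $2d$ is positive semidefinite on $[a,b]$ if and only if it equals $\Sigma_0+(u-a)(b-u)\Sigma_1$, where $\Sigma_0,\Sigma_1$ are sums of squares of degrees at most $2d$ and $2d-2$ [16]. Membership in $\Xi_d$ is thus an LMI. For $K=1$, these certificates have the form used in [1, Thm. 7].

**Lemma 3.** If $\mathcal G$ has level $d_0$ and $\epsilon I\le\mathcal G\le\epsilon^{-1}I$, then $\mathcal G\in\Xi_d$, where $d$ depends only on $d_0$, $\epsilon$ and the delays.

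*Proof.* Completing the square in $x$ produces a $W_0$ term and leaves a form in $\phi$ with the same bounds. So we may assume that $\mathcal G=\mathcal S+\mathcal R$. Here $\mathcal S=\sum_\lambda\mathcal S_\lambda$ is the shift part, written so that $S_{-\lambda}(s+\lambda)=S_\lambda(s)^T$, and $\mathcal R=\Pi\mathcal R\Pi$ with $\Pi=\Pi_{d_0}$.

For a box $\Lambda$, put $v(u)=(\phi(u+\gamma))_{\gamma\in\Lambda}$ and $\mathbf S(u)=[S_{\gamma'-\gamma}(u+\gamma)]_{\gamma,\gamma'\in\Lambda}$. Keep only the entries whose arguments lie in the interval of the line concerned. Test $\mathcal G$ on narrow pulses at the points $u+\gamma$. The contribution of $\mathcal R$ vanishes in the limit, so $\epsilon I\le\mathbf S(u)\le\epsilon^{-1}I$ for almost every $u$. Moreover,
$$\frac1{|\Lambda|}\int v^T\mathbf Sv\,du=\sum_\lambda f_\lambda\langle\phi,\mathcal S_\lambda\phi\rangle,\qquad f_\lambda=\frac{|\Lambda\cap(\Lambda+\lambda)|}{|\Lambda|}.\tag{3}$$
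Letting $\Lambda$ grow gives $\epsilon I\le\mathcal S\le\epsilon^{-1}I$ and $\|S_\lambda(s)\|\le\epsilon^{-1}$.

Put $\mathcal B=\mathcal S-\frac\epsilon2I=\sum_\lambda\mathcal B_\lambda$. For a box whose size depends only on $d_0$, $\epsilon$ and the delays, the matrices associated with $\sum_\lambda f_\lambda^{-1}\mathcal B_\lambda$ are still positive semidefinite. Applying (3) to this operator shows that $\mathcal B$ is in the cone.

Now let $\Pi^\perp=I-\Pi$ and
$$T=\Pi^\perp+(\Pi^\perp\mathcal B\Pi^\perp)^{-1}\Pi^\perp\mathcal B\Pi,$$
where the inverse is taken on the range of $\Pi^\perp$. Then $\mathcal G-\frac\epsilon2I-T^*\mathcal BT$ is a Schur complement of $\mathcal G-\frac\epsilon2I$, and so is nonnegative. Replace the inverse by a polynomial in $\Pi^\perp\mathcal B\Pi^\perp$, of degree depending only on $\epsilon$, to obtain $T_1$ with $\|T_1^*\mathcal BT_1-T^*\mathcal BT\|\le\epsilon/2$. Then
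$$0\le\mathcal G-T_1^*\mathcal BT_1=\tfrac\epsilon2I+\mathcal R_1,$$
where $\mathcal R_1=\Pi_{d_1}\mathcal R_1\Pi_{d_1}$ for some $d_1$ with the permitted dependence. Hence
$$\mathcal G=T_1^*\mathcal BT_1+\Pi_{d_1}\big(\tfrac\epsilon2I+\mathcal R_1\big)\Pi_{d_1}+\tfrac\epsilon2(I-\Pi_{d_1})^*(I-\Pi_{d_1}).$$
The middle term is a $W_0$ term. The other two arise from $\mathcal B$ and $\frac\epsilon2I$ by substitutions $\phi\mapsto\phi-Y(\cdot)\mu$ with $Y$ piecewise polynomial. These substitutions preserve the cone, with a controlled increase of level. ∎

## V. Operations Which Respect Transport

### A. Smoothing

Fix a probability density $k\in C_c^\infty(-1,1)$. For small $\delta>0$, put $\alpha=1-2\delta/\tau_1$ and define on $L_2(I_i)$
$$(G^\bullet_\delta f)(s)=\frac1\delta\int_{I_i}k\Big(\frac{\alpha s+c^\bullet-\theta}{\delta}\Big)f(\theta)\,d\theta ,$$
where $c^0=-\delta$, $c^+=\delta$ and $c^-=-\delta-(1-\alpha)\tau_i$. We use $G^0_\delta$ on free lines and $G_\delta^\pm$ on wired lines of sign $\pm$. The following facts come from the support of the kernel and the usual properties of mollifiers.

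- **(G1)** The $G^\bullet_\delta$ have smooth kernels and are uniformly bounded. They and their adjoints tend strongly to $I$. The operators $\delta\,\partial_sG^\bullet_\delta$ are uniformly bounded and tend strongly to $0$. For the constant function $1$, we have $\|(I-G^\bullet_\delta)1\|+\|\delta\,\partial_sG^\bullet_\delta1\|=O(\sqrt\delta)$.
- **(G2)** $G_\delta^\pm f$ vanishes at the inlet. In all other cases, for fixed $b\in I_i$ and small $\delta$, we have $(G_\delta^\bullet f)(b)=\int k_bf$. Here $k_b$ is a smooth probability density supported in the interior of $I_i$, within $O(\delta)$ of $b$.
- **(G3)** For any type, $V_\delta(x,\phi):=(x,\,Ex+G_\delta(\phi-Ex))$ maps $Z$ into $X$, and $\partial V_\delta z=\alpha V_\delta\partial z$ for $z\in X$.

For (G3), integrate by parts. At a wired inlet $\phi-Ex$ vanishes, and at every other end the kernel vanishes.

### B. Wave Packets

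Let $\Lambda$ be a box. Put $U=\{b-\gamma:\ b\text{ an endpoint},\ \gamma\in\Lambda\}$ and $\Lambda'=U+\Lambda$. Let $4\rho$ be less than the smallest gap in $U$, and choose $g\in C_c^\infty(-\rho,\rho)$ with $\int g^2=1$.

Call $[u_0-\rho,u_0+\rho]$, for $u_0\in U$, a *plateau*. Let $\beta:\mathbb R\to\mathbb R$ be continuous, equal to $u_0$ on this plateau, affine between plateaus, and of slope one beyond the outermost ones. On each line over $I_i$, define for $s\in I_i$ and $u\in\mathbb R$
$$(\Psi_u\phi)(s)=\frac1{\sqrt{|\Lambda|}}\sum_{\gamma\in\Lambda}g(s-u-\gamma)\,\phi(\beta(u)+\gamma),\qquad\mathcal T_u\phi=\sqrt{\beta'(u)}\,\Psi_u\phi .$$
For an endpoint $b$, put $e_b(u)=|\Lambda|^{-1/2}\sum_\gamma g(b-u-\gamma)$. This is a unit vector of $L_2(\mathbb R)$ supported on the plateaus, and
$$\langle e_0,e_{-\tau_i}\rangle=|\Lambda\cap(\Lambda+\tau_i)|/|\Lambda| .$$
From now on, norms and forms of quantities which depend on $u$ are integrated over $u$. We identify $\phi$ with $(0,\phi)$.

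**Lemma 4.**

1. $\mathcal T$ is an isometry on each line. For bounded self-adjoint $\mathcal P$, the operator $\mathcal S_{\mathcal P}$ defined by $\langle z,\mathcal S_{\mathcal P}z\rangle=\langle\mathcal T\phi,\mathcal P\mathcal T\phi\rangle$ is $N$-smooth, where $N$ depends only on $\Lambda,\rho,g,\|\mathcal P\|$ and the delays.
2. For $\phi\in H^1$, we have $(\Psi_u\phi)(b)=e_b(u)\phi(b)$ at both ends $b$ of each line, and
$$\|\Psi\phi-\mathcal T\phi\|^2\le c_\Lambda\,\rho\Big(\|\phi\|^2+\sum_{b\in\Lambda'}|\phi(b)|^2\Big),$$
where $c_\Lambda$ depends only on $\Lambda$ and the delays.
3. For $\phi\in H^1$, we have $q(\mathcal P;\Psi\phi)=q(\mathcal S_{\mathcal P};\phi)$.

*Proof.* Packets with different $\gamma$ have disjoint supports. If $u$ is on no plateau, the packet with index $\gamma$ lies wholly inside or wholly outside $I_i$, according to the position of $\beta(u)+\gamma$. The substitution $u'=\beta(u)$ now shows that $\mathcal T$ is an isometry.

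The same substitution writes $\langle\mathcal T\phi,\mathcal P\mathcal T\phi\rangle$ as a sum of integrals of $\phi(u'+\gamma)^TS_{\gamma\gamma'}(u')\phi(u'+\gamma')$. Here $|\Lambda|S_{\gamma\gamma'}$ is the matrix of $\mathcal P$ between two translates of $g$. It is smooth between consecutive points of $U$, because derivatives fall on $g$. This proves part 1.

If $g(b-u-\gamma)\ne0$, then $\beta(u)+\gamma=b$. This gives the end values. On the plateaus, which have total length $2\rho|U|$, we have $\mathcal T_u\phi=0$, while $\Psi_u\phi$ involves only the values of $\phi$ on $\Lambda'$. Elsewhere, $|\beta'-1|$ is at most a multiple of $\rho$. This proves part 2.

The map $u\mapsto\Psi_u\phi\in L_2$ has compact support and is absolutely continuous. Indeed, at the moment when $\beta(u)+\gamma$ enters or leaves $I_i$, the corresponding packet vanishes on $I_i$. Almost everywhere,
$$\partial_s\Psi_u\phi=-\partial_u\Psi_u\phi+\beta'(u)\Psi_u\phi' .$$
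Pair this with $2\mathcal P\Psi_u\phi$ and integrate over $u$. The first term is a total derivative, and the second gives $2\langle\mathcal P\mathcal T\phi,\mathcal T\phi'\rangle$. ∎

### C. Absorbing Unbounded Errors

Some of our errors are large as forms on $L_2$, but are dominated by the derivative of a small functional. Call a quadratic form $\mathcal E$ on scalar $H^1(I_i)$ *$\eta$-absorbable* if, for each $\sigma=\pm1$, there is an operator $H$ on $L_2(I_i)$, $N$-smooth for some $N$, such that $\|H\|\le\eta$ and
$$\mathcal E(f)+2\sigma\langle Hf,f'\rangle\le\eta\big(|f(0)|^2+|f(-\tau_i)|^2\big).$$
Under nonnegative linear combinations of forms, the constants $\eta$ combine in the same way.

**Lemma 5.** The following forms are $1$-absorbable:

1. $|f(b)|^2$, for $b\in\Gamma\cap I_i$.
2. $\sum_{\nu=1}^J|\int a_\nu f|^2$, where the $a_\nu$ are real, smooth and supported in the interior of $I_i$, and their Fourier transforms satisfy $\sum_\nu|\hat a_\nu|^2\le\frac12$.

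*Proof.* For the first form, let $H$ be multiplication by $-\sigma1_{[-\tau_i,b]}$.

For the second, reflection allows us to take $\sigma=1$. Write $\log(1-\sum_\nu|\hat a_\nu|^2)=\hat h$, with $h$ a real even Schwartz function, and put $h_-=h1_{s<0}$. The series $a_0=\sum_{n\ge1}h_-^{*n}/n!$ defines an integrable function which is supported on $(-\infty,0]$ and smooth there. It satisfies $1+\hat a_0=\exp\hat h_-$, so
$$|1+\hat a_0|^2+\sum_{\nu\ge1}|\hat a_\nu|^2=1 .\tag{4}$$
Also $1+\hat a_0=(1-\sum_{\nu\ge1}|\hat a_\nu|^2)\exp(-\overline{\hat h_-})$. The two factors are transforms of measures supported in $[-\tau_i,\tau_i]$ and $[0,\infty)$. Hence $a_0$ vanishes below $-\tau_i$.

Let $H$ have the kernel
$$R(s,\theta)=\sum_{\nu\ge0}\int_0^\infty a_\nu(s-t)a_\nu(\theta-t)\,dt,$$
which is smooth on $I_i^2$. Since $f(t)=0$ for $t>0$, Plancherel's theorem and (4) give $0\le H\le I$. We have $R(-\tau_i,\theta)=0$ and $(\partial_s+\partial_\theta)R=\sum_{\nu\ge0}a_\nu(s)a_\nu(\theta)$. Inverting (4) gives $R(0,\theta)=-a_0(\theta)$. Integration by parts now yields
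$$2\langle Hf,f'\rangle=|f(0)|^2-\Big|f(0)+\int a_0f\Big|^2-\sum_{\nu\ge1}\Big|\int a_\nu f\Big|^2 .\qquad∎$$

We also need to create a margin in point values.

**Lemma 6.** Let $w$ decrease linearly from $1$ to $-1$ on each cell of $\Gamma_d$. Add to each unknown the operator which multiplies its lines by $t\sigma w$, where $t>0$. Then (1) changes by at most
$$-t\sum_{a\ge1}\sum_{b\in\Gamma_d}|\phi_a(b)|^2+ct\|z\|^2,$$
where $c$ depends only on $\kappa$, $d$ and the delays.

*Proof.* On a cell $[b,b']$, we have $2\int wff'=-f(b)^2-f(b')^2+\frac2{b'-b}\int f^2$. The terms containing $M_t$ change by at most $\kappa t\|z\|^2$. ∎

## VI. Regularization of an Operator Solution

**Theorem 7.** For each $\kappa\ge1$ there are $N$ and $\epsilon_0>0$, depending only on $\kappa$ and the delays, with the following property. Suppose that a Lyapunov-type LMI has data bounded by $\kappa$, and that operators of norm at most $\kappa$ solve its section of order $N$ with margin $1/\kappa$. Then the LMI itself has an $N$-smooth solution with margin $\epsilon_0$.

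*Proof.* Constants $c$, $c_1$ and those in $O(\cdot)$ depend only on $\kappa$ and the delays. By Lemma 6 with $d=1$, we may assume that $\|\mathcal P_l\|\le c$ and
$$F(\mathcal P;z)\le-\epsilon\|\bar z\|^2\tag{5}$$
on polynomials of degree at most $N$, where $\epsilon>0$ has the same dependence.

*Step 1: parameters.* Let $\eta\in(0,1)$, to be fixed at the end. Choose $\Lambda$ so that $\|e_b-e_0\|^2\le\eta$ for all endpoints $b$. Then choose $\rho$ so that $c_\Lambda\rho\le\eta/|\Lambda'|$.

Take two scales $\tilde\delta<\delta\le\eta$. We require $\delta$ to be small enough for (G2) at the points of $\Lambda'$, and $\tilde\delta$ to be small in terms of $\delta$, as specified below. Objects at scale $\tilde\delta$ carry a tilde.

For $z\in X$, put $z^h=z-\tilde Vz=(0,\phi^h)\in X$. Consider a line $f$ and a point $b\in\Lambda'$ of its interval. If $b$ is a wired inlet, then $f^h(b)=0$. Otherwise,
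$$f^h(b)=f(b)-\int\tilde k_bf=\int h_bf',\qquad h_b(s)=\int_{-\infty}^s\tilde k_b-1_{s>b}.\tag{6}$$
The function $h_b$ is smooth except for a jump at $b$, and $\|h_b\|=O(\tilde\delta^{1/2})$. At a wired inlet we set $h_b=k_b=\tilde k_b=0$.

On each $L_2(I_i)$, let $\Theta=\sum D^*D$, where $D$ runs over
$$G^\pm-G^0,\qquad\tilde G^\pm-\tilde G^0,\qquad G^0-\tilde G^0,\qquad\tilde\delta\,\partial_s\tilde G^\bullet .$$
We let $\Theta$ act on every line and as zero on finite parts. It then commutes with constant operators. On scalar $H^1(I_i)$, define
$$\mathcal E(f)=\sum_{b\in\{0,-\tau_i\}}\Big(\Big|\int(k_b-\tilde k_b)f\Big|^2+\eta\Big|\int h_bf'\Big|^2\Big)+\frac\eta{|\Lambda'|}\sum_{b\in\Lambda'\cap I_i}\Big|\int h_bf'\Big|^2,$$
summed also over $\bullet\in\{0,+,-\}$. All errors will be measured by
$$\Delta^2=\eta\|\bar z\|^2+\langle z,\Theta z\rangle+\sum_{\text{lines }f\text{ of }z_1,\dots,z_r}\mathcal E(f).$$
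Write $A\approx B$ if $|A-B|\le c\,\Delta(\|\bar z\|+\Delta)$.

Let $V^0(x,\phi)=(x,G^0\phi)$. By (G1), for $\xi$ in the space of any unknown,
$$\|(V-V^0)\xi\|^2+\|(\tilde V-\tilde V^0)\xi\|^2+\|\tilde\delta\,\partial\tilde V\xi\|^2\le c\big(\eta\|\xi\|^2+\langle\xi,\Theta\xi\rangle\big).\tag{7}$$

*Step 2: new test vectors.* On any delay space, define
$$(\mathcal U\xi)(u)=e_0(u)V^0\xi+\mathcal T_u(\xi-\tilde V^0\xi).$$
The two terms have disjoint supports in $u$. The map $\mathcal U$ has norm at most $c$ and commutes with constant operators. Given an argument $z$ of (1), put
$$z_0^\sharp=\mathcal Uz_0,\qquad z_a^\sharp(u)=e_0(u)Vz_a+\Psi_uz_a^h\quad(a\ge1).$$
By Lemma 4, $z^\sharp(u)$ is again an argument of (1). We claim that
$$\big\|\overline{z^\sharp}-\mathcal U\bar z\big\|\le c\Delta .\tag{8}$$
The original finite parts agree. At an end $b$ of a line $f$, the difference is
$$e_0\int(k_b-\tilde k_b)f+(e_b-e_0)f^h(b),$$
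which is controlled by $\mathcal E(f)$. On the lines of $z_a$, the difference is
$$e_0(V-V^0)z_a+(\Psi-\mathcal T)z_a^h+\mathcal T(\tilde V^0-\tilde V)z_a,$$
which is controlled by (7) and Lemma 4. This proves (8).

Regard the lines of $z^\sharp$ together as functions of $s$ with values in $L_2(du)$. Their $C^2$ norm is at most $\Delta$ times a constant determined by the parameters of Step 1. Replace each line by its Bernstein polynomial of degree $N$. This preserves end values, and the $C^1$ error is $O(N^{-1/2})$ times the $C^2$ norm. Thus, for $N$ large in terms of those parameters, (5) gives
$$F(\mathcal P;z^\sharp)\le-\epsilon\big\|\overline{z^\sharp}\big\|^2+\Delta^2 .\tag{9}$$

*Step 3: new unknowns.* Fix a type, a self-adjoint operator $\mathcal P$ of norm at most $c$, and $z\in X$. By (G3) and Lemma 4,
$$q(\mathcal P;z^\sharp)=q(\alpha V^*\mathcal PV;z)+q(\mathcal S_{\mathcal P};z^h)+2\langle\mathcal PVz,\partial\chi\rangle+2\langle\mathcal P\chi,\partial Vz\rangle,\tag{10}$$
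where $\chi=\int e_0(u)\Psi_uz^h\,du$.

Since $e_0$ is supported on the plateaus, $\chi=\sum_{b\in\Lambda'}\chi_b\,\phi^h(b)$ for fixed smooth scalar functions $\chi_b$. By (6), the last two terms of (10) therefore equal
$$\sum_{b\in\Lambda'}\Big(\int h_b\phi'\Big)^TL_bz .$$
Here $h_b$ acts line by line, and is zero on lines whose interval does not contain $b$. The operator $L_b$ is linear in $\mathcal P$. It acts on $z$ through $V$ and $\partial V$, so it has a smooth kernel, with bounds independent of $\tilde\delta$ and of the dimensions.

Define a self-adjoint operator $\mathcal N$ by $\langle z,\mathcal Nz\rangle=\sigma\sum_b(\int h_b\phi)^TL_bz$. Then
$$q(\mathcal N;z)=\sum_b\Big(\int h_b\phi'\Big)^TL_bz+\sum_b\Big(\int h_b\phi\Big)^TL_b(0,\phi').$$
Integration by parts bounds $L_b(0,\phi')$ by a multiple of $\|\bar z\|$ which is independent of $\tilde\delta$. Since $\|h_b\|=O(\tilde\delta^{1/2})$, we can take $\tilde\delta$ so small that $\|\mathcal N\|\le\eta$ and the last sum has modulus at most $\eta\|\bar z\|^2$. Now set
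$$\mathcal P^\sharp=\alpha V^*\mathcal PV+(I-\tilde V)^*\mathcal S_{\mathcal P}(I-\tilde V)+\mathcal N .\tag{11}$$
This operator is linear in $\mathcal P$. It has the form (2) with piecewise smooth kernels, whose knots, shifts and $C^2$ bounds do not depend on the dimensions.

By (G3), $\partial z^h-(I-\tilde V)\partial z=(\tilde\alpha^{-1}-1)\partial\tilde Vz$, and this is controlled by (7). Also $\|\mathcal S_{\mathcal P}\|\le\|\mathcal P\|$. Compare (10) with (11), and sum over $a$ using the Cauchy–Schwarz inequality. The result is
$$\sum_aq(\mathcal P^\sharp_{(a)};z_a)\approx\sum_aq(\mathcal P_{(a)};z^\sharp_a).\tag{12}$$

*Step 4: the remaining terms.* For $\xi$ in the space of $\mathcal P$,
$$\langle\mathcal U\xi,\mathcal P\,\mathcal U\xi\rangle=\langle V^0\xi,\mathcal PV^0\xi\rangle+\langle(I-\tilde V^0)\xi,\mathcal S_{\mathcal P}(I-\tilde V^0)\xi\rangle .$$
By (7) and (11), this differs from $\langle\xi,\mathcal P^\sharp\xi\rangle$ by at most $c\|\xi\|(\eta\|\xi\|^2+\langle\xi,\Theta\xi\rangle)^{1/2}$. Take $\xi=M_t\bar z$ and sum over $t\ge1$. Both $\mathcal U$ and $\Theta$ commute with $M_t$, so (8) and the bound on the data give
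$$\sum_t\pm\langle M_t\bar z,\mathcal P^\sharp_{l(t)}M_t\bar z\rangle\approx\sum_t\pm\big\langle M_t\overline{z^\sharp},\mathcal P_{l(t)}M_t\overline{z^\sharp}\big\rangle .\tag{13}$$

For the constant term, write
$$\phi=G^0\phi+(I-\tilde G^0)\phi+(\tilde G^0-G^0)\phi .$$
The last piece has norm at most $\Delta$. Since $G^0$ is compact, we may also require $\|(I-\tilde G^0)^*G^0\|\le\eta$, which controls the cross term of the first two pieces. As $\mathcal T$ is an isometry which commutes with $M_0$, we obtain
$$\langle\bar z,M_0\bar z\rangle\approx\langle\mathcal U\bar z,M_0\,\mathcal U\bar z\rangle\approx\big\langle\overline{z^\sharp},M_0\overline{z^\sharp}\big\rangle .\tag{14}$$
The same holds with $I$ in place of $M_0$. Combining (9) and (12)–(14) with Young's inequality gives, for every argument $z$,
$$F(\mathcal P^\sharp;z)\le-\tfrac{3}{4}\epsilon\|\bar z\|^2+c_1\Delta^2 .\tag{15}$$

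*Step 5: averaging over scales.* Let $J=\lceil1/\eta\rceil$. We choose pairs $(\delta_\nu,\tilde\delta_\nu)$, $\nu=1,\dots,J$, one after another. Each pair meets the requirements above, and $\delta_\nu$ is small enough for two further conditions.

First, the operators $\Theta_\nu$ are compact and uniformly bounded. They tend strongly to zero as $\delta_\nu\to0$, uniformly in $\tilde\delta_\nu<\delta_\nu$. We can therefore arrange that $\|\Theta_\nu^{1/2}\Theta_{\nu'}^{1/2}\|\le1/J$ for $\nu'<\nu$. The norm of $\sum_\nu\Theta_\nu$ equals that of the block matrix $[\Theta_\nu^{1/2}\Theta_{\nu'}^{1/2}]$, so it is at most $c$.

Second, fix $i$, $\bullet$ and an end $b$, and let $a_\nu=k_b-\tilde k_b$ for the $\nu$th pair. Then $|\hat a_\nu|\le2$, and $\hat a_\nu$ vanishes at infinity. Also $\hat a_\nu\to0$ locally uniformly as $\delta_\nu\to0$, again uniformly in $\tilde\delta_\nu$. We can therefore arrange that $|\hat a_\nu|^2\le1/J$ wherever an earlier $|\hat a_{\nu'}|^2$ exceeds $1/J$. It follows that $\sum_\nu|\hat a_\nu|^2\le5$.

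By Lemma 5, $J^{-1}\sum_\nu|\int a_\nu f|^2$ is $(10/J)$-absorbable. By (6) and Lemma 5, each form
$$\Big|\int h_bf'\Big|^2\le2|f(b)|^2+2\Big|\int\tilde k_bf\Big|^2$$
is $6$-absorbable. Hence $J^{-1}\sum_\nu\mathcal E_\nu$ is $c\eta$-absorbable. Let $\mathcal H_l$ apply the corresponding operator $H$, for the sign of $\mathcal P_l$, to every line. Put
$$\mathcal P_l^{\rm new}=\frac1J\sum_\nu\mathcal P^\sharp_{l,\nu}+c_1\mathcal H_l .$$
Average (15) over $\nu$. Because $\sum_lc_{al}=1$, the new terms $c_1q(\mathcal H;z_a)$ absorb the forms $\mathcal E_\nu$. The terms containing $M_t$ change by at most $c\eta\|\bar z\|^2$. Thus
$$F(\mathcal P^{\rm new};z)\le\big(-\tfrac34\epsilon+c\eta\big)\|\bar z\|^2 .$$
Fix $\eta$ with $c\eta\le\epsilon/4$ and put $\epsilon_0=\epsilon/2$. Finally, take $N$ large enough that (9) holds for all $J$ pairs and that $\mathcal P^{\rm new}$ is $N$-smooth. Every choice depended only on $\kappa$ and the delays. ∎

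## VII. An SDP Formulation of Lyapunov-Type LMIs for Multi-Delay Systems

We now combine regularization with the positivity test.

**Definition 8.** $\mathrm{SDP}(d)$ is the problem of finding unknowns of level $d$, a number $\epsilon>0$ and, for each form $F$, an element $\mathcal G\in\Xi_d$ such that
$$-F(\mathcal P;z)-\epsilon\|z\|^2=\langle z^{[d]},\mathcal Gz^{[d]}\rangle\qquad\text{for all }z.$$

This identity is a finite set of linear equations in the coefficients. For fixed $d$ and fixed delays, each semidefinite block has order at most a constant times the number of components of $z$. Feasibility for $d$ implies feasibility for $d+1$.

**Theorem 9.** For every $\kappa\ge1$ and every set of delays there is $d=d(\kappa,\tau_1,\dots,\tau_K)$ with the following property. For every Lyapunov-type LMI with data bounded by $\kappa$, each statement below implies the next.

(a) The LMI has a solution with $\|\mathcal P_l\|\le\kappa$ and margin $1/\kappa$.

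(b) Its section of order $d$ has such a solution.

(c) $\mathrm{SDP}(d)$ is feasible.

(d) The LMI has a solution of level $d$ with positive margin.

In particular, a Lyapunov-type LMI has a solution in bounded operators if and only if $\mathrm{SDP}(d)$ is feasible for some $d$.

*Proof.* The implications (a)⇒(b) and (c)⇒(d) are immediate. Assume (b) with $d\ge N$. Theorem 7 gives an $N$-smooth solution with margin $\epsilon_0$. After a small perturbation from Lemma 6, we have
$$F(\mathcal P;z)\le-3\epsilon_1\|z^{[2N+1]}\|^2,$$
where $\epsilon_1>0$ depends only on $\kappa$ and the delays.

The perturbation is already piecewise polynomial. Replace the other kernels by their Bernstein polynomials on each cell of $\Gamma_N$, or product of such cells. By the last paragraph of Section III, a degree depending only on $\kappa$ and the delays preserves the inequality with $2\epsilon_1$ in place of $3\epsilon_1$.

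By density, $-F(\mathcal P;z)-\epsilon_1\|z\|^2$ is now a coercive form on the delay space of $z^{[2N+1]}$. Its level and its upper and lower bounds depend only on $\kappa$ and the delays. Lemma 3 gives (c).

For the last assertion, any solution satisfies (a) for some $\kappa$. ∎

## VIII. Controller Synthesis for Jump and Polytopic Systems with Delay

Consider the plant of [1],
$$\begin{aligned}\dot x(t)&=A_0x(t)+\sum_iA_ix(t-\tau_i)+B_1w(t)+B_2u(t),\\ y(t)&=C_0x(t)+\sum_iC_ix(t-\tau_i)+D_1w(t)+D_2u(t).\end{aligned}$$
Let all its matrices depend on an observed finite Markov chain $r(t)$ with generator $(\pi_{rk})$. This includes a delay which jumps at random among $\tau_1,\dots,\tau_K$. No rank conditions are imposed. The delay-free theory is given in [10].

The state $z=(x,\phi)$ lies in $Z=\mathbb R^n\times\prod_iL_2(I_i;\mathbb R^n)$, and $X$ is the domain of $\mathcal A$. A controller is $u=\mathcal K_{r(t)}z$ with each $\mathcal K_r$ bounded. It thus consists of a matrix gain on $x(t)$ and an $L_2$ kernel on the history. It *achieves* $\gamma$ if the closed loop is exponentially stable in mean square and, for some $\gamma_0<\gamma$,
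$$\mathbb E\|y\|_{L_2}^2\le\gamma_0^2\,\mathbb E\|w\|_{L_2}^2$$
for zero initial state, every initial mode and every square-integrable adapted $w$.

We introduce unknowns $\mathcal Y_r$ on $Z$, of sign $-1$ with all lines free, together with operators $\mathcal Z_r$ from $Z$ to the input space and a scalar $m$. The arguments are $\hat z=(p,\psi)$ with $\psi\in H^1$, a vector $v$ of the size of $y$, and $\zeta_k\in Z$ for $k\ne r$. Using the matrices of mode $r$, put
$$\hat a=\Big(A_0^Tp+C_0^Tv+\sum_i\psi_i(0),\,-\psi'\Big)+\sum_{k\ne r}\sqrt{\pi_{rk}}\,\zeta_k,$$
$$\xi_i=\psi_i(-\tau_i)-A_i^Tp-C_i^Tv,\qquad\hat y=B_1^Tp+D_1^Tv,\qquad\hat u=B_2^Tp+D_2^Tv .$$
Consider the Lyapunov-type LMI which consists, for each mode $r$, of the form $-\langle z_0,\mathcal Y_rz_0\rangle$ and the form
$$2\langle\mathcal Y_r\hat z,\hat a\rangle+2\hat u^T\mathcal Z_r\hat z+\pi_{rr}\langle\hat z,\mathcal Y_r\hat z\rangle-\sum_{k\ne r}\langle\zeta_k,\mathcal Y_k\zeta_k\rangle+\gamma^{-2}|\hat y|^2-|v|^2-m|\xi|^2 .\tag{16}$$
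Unlike the dual condition of [1], it does not require $\mathcal Y_r$ to preserve $X$.

**Theorem 10.** A controller achieving $\gamma$ exists if and only if $\mathrm{SDP}(d)$ for this LMI is feasible for some $d$. In that case, $\mathcal K_r=\mathcal Z_r\mathcal Y_r^{-1}$ achieves $\gamma$.

*Proof.* Fix a controller. For $z\in X$ and a vector $w$, let $a$ and $y$ be the closed-loop state derivative and output in mode $r$. Put $o=(\phi_i(-\tau_i))_i$. We first show that the controller achieves $\gamma$ if and only if there are coercive $\mathcal P_r$ and $\epsilon>0$ such that, for all $r$, $z$ and $w$,
$$2\langle\mathcal P_rz,a\rangle+(\pi_{rr}+\epsilon)\langle z,\mathcal P_rz\rangle+(1+\epsilon)\Big(|y|^2+\sum_{k\ne r}\pi_{rk}\langle z,\mathcal P_kz\rangle\Big)+\epsilon|o|^2\le\gamma^2|w|^2 .\tag{17}$$
Sufficiency follows from Dynkin's formula for initial states in $X$, and then by density.

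For necessity, stability and variation of constants bound the mean-square $L_2$ norms of $z$ and $o$ in terms of $z(0)$ and $w$. So, for small $\epsilon'>0$,
$$\mathbb E\int_0^\infty\Big(|y|^2-\gamma^2|w|^2+\epsilon'\big(\|z\|^2+|o|^2+|w|^2\big)\Big)dt$$
is a bounded quadratic form in $(z(0),w)$ which is uniformly concave in $w$. Its maximum over $w$, for initial mode $r$, is a bounded nonnegative form $\langle z(0),\mathcal P_rz(0)\rangle$.

Take $z(0)\in X$. Compare this maximum with the value of the input which is constant on $[0,t]$ and optimal afterwards. Dividing by $t$ and letting $t\to0$ gives
$$2\langle\mathcal P_rz,a\rangle+\sum_k\pi_{rk}\langle z,\mathcal P_kz\rangle+|y|^2-\gamma^2|w|^2\le-\epsilon'\big(\|z\|^2+|o|^2+|w|^2\big).$$
Both $2\langle z,a\rangle$ and $|y|^2$ are bounded by multiples of the last bracket. Adding a small multiple of $I$ to each $\mathcal P_r$ therefore gives (17).

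We next dualize (17) by the Cayley transform [17]. Put
$$b=a+\tfrac12(\pi_{rr}+\epsilon)z,\qquad\hat b=\hat a+\mathcal K_r^*\hat u+\tfrac12(\pi_{rr}+\epsilon)\hat z,$$
and let $\omega=(y,(\sqrt{\pi_{rk}}\,z)_{k\ne r},o)$ and $\hat\omega=(v,\zeta,\xi)$. Integration by parts gives
$$\langle\hat z,b\rangle+\langle\hat\omega,\omega\rangle=\langle\hat b,z\rangle+\hat y^Tw .\tag{18}$$
For large $\lambda$, the assignments
$$T:\Big(\frac{\lambda z-b}{\sqrt{2\lambda}},w\Big)\mapsto\Big(\frac{\lambda z+b}{\sqrt{2\lambda}},\omega\Big),\qquad\hat T:\Big(\frac{\lambda\hat z-\hat b}{\sqrt{2\lambda}},\hat\omega\Big)\mapsto\Big(\frac{\lambda\hat z+\hat b}{\sqrt{2\lambda}},\hat y\Big)$$
are everywhere defined linear maps. Indeed, solving the transport equation from the inlet reduces the recovery of $z$ or $\hat z$ to a linear system with matrix $\lambda I+O(1)$. By (18), they are bounded and $\hat T=T^*$.

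Inequality (17) states that $T^*\Omega_2T\le\Omega_1$, where
$$\Omega_1=\operatorname{diag}(\mathcal P_r,\gamma^2I),\qquad\Omega_2=\operatorname{diag}\big(\mathcal P_r,(1+\epsilon)I,((1+\epsilon)\mathcal P_k)_{k\ne r},\epsilon I\big).$$
This is equivalent to $T\Omega_1^{-1}T^*\le\Omega_2^{-1}$. With $\mathcal Y_r=\mathcal P_r^{-1}$, the latter reads
$$2\langle\mathcal Y_r\hat z,\hat b\rangle+\gamma^{-2}|\hat y|^2\le\frac1{1+\epsilon}\Big(|v|^2+\sum_{k\ne r}\langle\zeta_k,\mathcal Y_k\zeta_k\rangle\Big)+\frac1\epsilon|\xi|^2 .\tag{19}$$
If (19) holds, then (16) has a positive margin with $\mathcal Z_r=\mathcal K_r\mathcal Y_r$ and $m=1/\epsilon$. Conversely, any solution of the LMI satisfies (19) for small $\epsilon$. Theorem 9 completes the proof. ∎

The duality argument treats one inequality at a time. It therefore also applies to the robust extension suggested in [1], in the case of polytopic parameter uncertainty.

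**Corollary 11.** Let there be one mode, and let the plant matrices range over a polytope. There are a bounded gain $\mathcal K$, a coercive $\mathcal P$ and $\epsilon>0$ satisfying (17) throughout the polytope if and only if $\mathrm{SDP}(d)$ is feasible for some $d$, where (16) is imposed at every vertex with common $\mathcal Y$, $\mathcal Z$ and $m$.

*Proof.* The left side of (17) is convex in the plant matrices, so it is enough to impose (17) at the vertices. Apply the equivalence of (17) and (19) at each vertex, and then Theorem 9. ∎

## IX. Conclusion

For strict inequalities of the form (1), the passage from arbitrary bounded operators to a semidefinite program is exact. This proves, for that class, a precise version of the assertion of [1] that the LMIs of ODE control can be solved for delay systems. It also identifies a correction which the assertion needs: with several delays, the operators must be allowed to correlate shifted parts of the history.

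For fixed delays and conditioning, the delay lines increase the order of each matrix inequality by only a constant factor. Our proof gives no practical bound on this factor, and its true dependence on the conditioning remains open.
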